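# Multistage robust covering with order statistic uncertainty set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage robust covering problems in which each requirement depends on one source of uncertainty and the sources are coupled by an order statistic uncertainty set. Each source may have its own marginal distribution and finite scenario tree, and it may affect both coefficients and right-hand sides. For $n$ continuous decisions, we prove that a single linear program gives a policy within a factor $O(\log n/\log\log n)$ of the fully adaptive optimum. The factor does not depend on the number of stages or sources, and its order is best possible for separable policies. For mixed-binary decisions and $M$ possible covering rows, we obtain the factor $O(\log M\log n/\log\log n)$ in polynomial time. This improves to $O(\log(Mn))$, which is optimal unless P = NP, when each deviation is revealed all at once and imposes a bounded number of rows. Finally, for continuous covering rows with nonnegative right-hand sides that are each affine in one of $m$ parameters, we obtain the factor $O(\log(mn))$ over any number of stages under every permutation-invariant, downward closed convex uncertainty set.

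*Keywords:* Robust optimization; Multistage optimization; Order statistics; Approximation algorithms

## 1. Introduction

Many decisions under uncertainty are made over time. A resource bought early may be wasted, while a resource bought late may be expensive or unavailable. Adjustable robust optimization (Ben-Tal et al., 2004) asks for a policy that reacts to observations and has the smallest worst-case cost. Such a policy is a function of the entire history, so its description can be exponentially long. In practice one optimizes over a restricted class of policies, and the question is how much the restriction costs.

Zhang & Gupta (2023) introduced the order statistic uncertainty set in order to use the whole marginal distribution of every parameter without giving up linear programming. They treated static decisions. We show that for covering problems their assignment formulation also yields provably good adaptive policies, over any number of stages.

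### 1.1. The multistage robust model

**The uncertainty set.** Let $Z_1,\dots,Z_m$ have continuous, strictly increasing distribution functions $F_j$, and put $U_j=F_j(Z_j)$. Given $Q_1\le\dots\le Q_m$, the order statistic uncertainty set requires $U_{(k)}\le Q_k$ for all $k$. Membership depends only on the *level* of each parameter, which is the least $k$ with $U_j\le Q_k$. We work directly with levels.

Source $j\in\{1,\dots,m\}$ has a finite set $\Omega_j$ of outcomes, and these sets are disjoint. Each outcome $\omega$ has a level $\kappa(\omega)\in\{1,\dots,m\}$. Each source has a designated *nominal* outcome $o_j$ of level 1. A scenario $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$ is *admissible* if some permutation $\pi$ satisfies $\kappa(\omega_j)\le\pi(j)$ for all $j$. By sorting, this is equivalent to

$$\#\{j:\kappa(\omega_j)>m-r\}\le r,\qquad r=1,\dots,m-1.\tag{1}$$

We write $\mathcal U^{OS}$ for the set of admissible scenarios.

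**Information.** Each source has its own scenario tree. This is a sequence of successively finer partitions $\Pi_{j0},\dots,\Pi_{jT}$ of $\Omega_j$, with $\Pi_{j0}$ trivial. At stage $t$ the decision maker observes, for every $j$, the cell of $\Pi_{jt}$ containing $\omega_j$. Decision $i\in\{1,\dots,n\}$ is made at stage $\tau(i)$ and has unit cost $d_i>0$. A *policy* is a map $Y:\mathcal U^{OS}\to\mathbb R^n_+$ in which $Y_i$ depends only on the cells observed at stage $\tau(i)$. A resource offered in several stages is represented by several decisions with arbitrary prices.

We call the information *abrupt* if every cell is a singleton or contains the nominal outcome. In that case a deviation is fully known as soon as it is noticed.

**Requirements.** Outcome $\omega$ requires $y\in P_\omega$. Here $P_\omega\subseteq\mathbb R^n_+$ is an upward closed polyhedron, given by linear inequalities and possibly auxiliary variables. The main example is a system $B_\omega y\ge b_\omega$ with $B_\omega\ge0$, where both $B_\omega$ and $b_\omega$ depend arbitrarily on $\omega$. Another is the requirement that arc capacities $y$ support a given flow. The problem is

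$$\mathrm{OPT}=\min_{Y}\ \max_{\boldsymbol\omega\in\mathcal U^{OS}}d'Y(\boldsymbol\omega)\quad\text{s.t.}\quad Y(\boldsymbol\omega)\in P_{\omega_j}\quad\forall j,\ \forall\boldsymbol\omega\in\mathcal U^{OS}.\tag{2}$$

All problems in this paper are assumed feasible. A purchase may serve many sources at once, and it may be made before or after they are observed.

Suppose, for example, that $Z_j$ is observed at a fixed stage and that its requirement becomes harder as it grows. Rounding each $Z_j$ up to the next quantile $q_{jk}=F_j^{-1}(Q_k)$ preserves membership in the order statistic set. Taking the quantiles as outcomes therefore represents the original problem exactly.

### 1.2. Known approximation guarantees

Table 1 lists the closest earlier results. "Uniform inflation" means that all prices rise by a common factor between stages.

**Table 1.** Earlier guarantees with $m$ uncertain parameters and $n$ decisions.

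| Reference | Stages | Uncertainty set | Decisions | Factor |
|---|---|---|---|---|
| Gupta et al. (2014) | Two | Budget | Set cover, uniform inflation | $O(\log(mn))$ |
| El Housni & Goyal (2021) | Two | Budget | Continuous covering | $O(\frac{\log n}{\log\log n})$ |
| El Housni et al. (2024) | Two | $L$ packing constraints | Continuous covering | $O(\frac{\log n}{\log\log n}\frac{\log L}{\log\log L})$ |
| Ben-Tal et al. (2020) | Two | Euclidean ball | Continuous | $O(m^{1/4})$ |
| Gupta et al. (2013) | Any | Shrinking candidate lists | Set cover, uniform inflation | $O(\log(mn))$ |
| Thomä et al. (2024) | Any | Budget $\Gamma$; ball; general | Continuous | $O(\min\{\Gamma,\frac m\Gamma\})$; $O(m^{1/4})$; $O(\sqrt m)$ |

Thomä et al. allow constraint matrices of any sign and rows that depend on several parameters, and in those respects their model is more general than ours. They identify integer adaptive decisions and uncertain recourse matrices as limitations of their approach. Gupta et al. (2016) treat two-stage problems under matroid and knapsack uncertainty. For independent random demands, Grandoni et al. (2013) and Gupta et al. (2024) prove logarithmic bounds on the expected cost of set cover.

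### 1.3. The trade-off between planning and reacting

We use *plan-and-repair* policies

$$y(\boldsymbol\omega)=s+\sum_{j=1}^m v^{\omega_j}.\tag{3}$$

The plan $s\ge0$ is fixed in advance. The repairs $v^\omega\ge0$ satisfy, for all $j$ and $\omega\in\Omega_j$,

$$s+v^\omega\in P_\omega,\qquad v^{o_j}=0,\qquad \omega\mapsto v_i^\omega\text{ is constant on the cells of }\Pi_{j,\tau(i)}\text{ for all }i.\tag{4}$$

These conditions make (3) a feasible policy. The division into a static part and individual repairs appears in two-stage form in Gupta et al. (2014) and El Housni & Goyal (2021).

A larger plan leaves less to repair. However, a repair sees only its own source, whereas an optimal policy can combine observations from all sources in all stages. We have to bound the value of that coordination.

### 1.4. Our contribution

Does detailed distributional information make adaptive problems harder to approximate than a budget does? Must the loss grow with the number of stages? Can binary decisions and uncertain coefficients be allowed? For the model of Section 1.1, we obtain the following answers.

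1. A plan-and-repair policy is within a factor $O(\log n/\log\log n)$ of OPT. It is found by one linear program whose size is polynomial in the sum of the sizes of the scenario trees, although (2) involves their product. This is the order previously known for two stages and a single budget.
2. For covering rows with nonnegative right-hand sides affine in one parameter each, every permutation-invariant, downward closed convex set admits a multistage factor $O(\log(mn))$. When $n$ is polynomial in $m$, this replaces the powers of $m$ in Table 1 by a logarithm for this class.
3. Mixed-binary problems with $M$ possible covering rows admit the factor $O(\log M\log n/\log\log n)$. With abrupt information and a bounded number of rows per outcome, the factor is $O(\log(Mn))$, which is optimal unless P = NP.

Section 2 presents the main theorem. Section 3 treats special cases and other symmetric sets. Section 4 treats binary decisions and lower bounds, and Section 5 concludes. Proofs are in the appendices.

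## 2. Plan-and-repair policies for the order statistic uncertainty set

### 2.1. Motivation: independent sources

Suppose for the moment that the sources were independent and that $Y$ were feasible in every scenario. The conditional expectation $\mathbb E[Y\mid\omega_j]$ would satisfy the requirement of source $j$ by convexity. It would also use only information already revealed about that source. Similar averaging is used in oblivious routing (Hajiaghayi et al., 2005).

We can buy a multiple of $\mathbb EY$ in advance and let each source pay for its excess over that plan. The following lemma bounds the total excess, regardless of the number of sources.

**Lemma 2.1.** *Let $\omega_1,\dots,\omega_m$ be independent and finitely valued. Let $X_1,\dots,X_n$ be nonnegative functions of them with $\sum_iX_i\le C$. For every $\lambda>1$,*

$$\sum_{j=1}^m\sum_{i=1}^n\mathbb E\big(\mathbb E[X_i\mid\omega_j]-\lambda\,\mathbb EX_i\big)_+\le\frac{C\ln(n+1)}{\ln\lambda}.$$

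To interpret the lemma, select one unit of spending at random and record which decision received it. The record carries at most $\ln(n+1)$ units of information, and independent sources must share that amount.

The adversary in (2) need not choose the sources independently. Zhang & Gupta derive their set from independent variables. The next lemma goes in the opposite direction and recovers independent variables from any distribution on the set. Thinning of this kind is familiar from contention resolution (Chekuri et al., 2014).

**Lemma 2.2.** *Let $\eta_1,\dots,\eta_m$ be the marginals of a probability distribution on $\mathcal U^{OS}$, and let $\mu_j=\frac15\eta_j+\frac45\delta_{o_j}$. Fix any outcome of one source and draw the other sources independently from their laws $\mu_j$. The resulting scenario is admissible with probability at least $1/2$.*

### 2.2. The linear formulation and its guarantee

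The two lemmas and a minimax argument bound the costs of planning and repairing separately. Write

$$R(v)=\max_{\boldsymbol\omega\in\mathcal U^{OS}}\sum_jd'v^{\omega_j}.$$

**Theorem 2.3.** *For every instance of (2) and every $\lambda\ge2$, there is a plan-and-repair policy with*

$$d's\le2\lambda\,\mathrm{OPT},\qquad R(v)\le\frac{10\ln(n+1)}{\ln\lambda}\,\mathrm{OPT}.$$

Computing $R(v)$ is an assignment problem. Dualizing it as in Zhang & Gupta (2023, Theorem 2.4) gives

$$\min_{s,v\ge0,\ \theta,\phi}\quad d's+\sum_{j=1}^m\theta_j+\sum_{k=1}^m\phi_k\tag{5a}$$

$$\text{s.t.}\quad\theta_j+\phi_k\ge d'v^\omega\qquad\forall j,\ \omega\in\Omega_j,\ \kappa(\omega)\le k\le m,\tag{5b}$$

$$(s,v)\text{ satisfies (4)}.\tag{5c}$$

**Theorem 2.4.** *Model (5) is a linear program of polynomial size and computes a best plan-and-repair policy. Its value $V$ satisfies*

$$\mathrm{OPT}\le V\le\alpha(n)\,\mathrm{OPT},\qquad\alpha(n)=\min_{\lambda\ge2}\Big\{2\lambda+\frac{10\ln(n+1)}{\ln\lambda}\Big\}\le(10+o(1))\frac{\ln n}{\ln\ln n}.$$

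The factor is independent of the number of stages, the number of sources, the scenario trees, the levels and the numerical data.

## 3. Special cases and other symmetric sets

### 3.1. Special cases: budgets and gradual forecasts

Give each source a nominal outcome and any number of deviations of level $m+1-\Gamma$, where $\Gamma$ is an integer between 1 and $m$. Condition (1) then says that at most $\Gamma$ sources deviate. This is the discrete form of the budget set of Bertsimas & Sim (2004), and $\Gamma=m$ corresponds to the interval set. The adversary may choose the size and the time of each deviation.

Gupta et al. (2013) consider a shrinking list of possible demands, with at most $k_t$ candidates remaining at stage $t$ and $k_0=m$. This is also an order statistic set. The outcome of an element is the last stage $t$ at which it is a candidate, and its level is $m+1-k_t$. Theorem 2.4 applies to the continuous version of their problem with arbitrary stage-dependent prices.

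### 3.2. Permutation-invariant convex sets

Let $m\ge2$. Let $\mathcal Z\subseteq[0,1]^m$ be compact, convex, downward closed and permutation-invariant, normalized to contain the unit vectors. Parameter $z_j$ is observed at a fixed stage $t_j\ge1$ and imposes

$$B_jy\ge g_j+z_jh_j,\qquad\text{where }B_j,g_j,h_j\ge0.\tag{6}$$

Let $\mathrm{OPT}(\mathcal Z)$ be the infimum of the worst-case cost over nonnegative, nonanticipative policies satisfying (6) on $\mathcal Z$.

**Theorem 3.1.** *In this setting, at most $8m^2$ membership tests for $\mathcal Z$ and one linear program of polynomial size produce a feasible policy with worst-case cost $O(\log(mn))\,\mathrm{OPT}(\mathcal Z)$, for any number of stages.*

The theorem covers the nonnegative parts of all symmetric norm balls, including the Euclidean ball, the demand uncertainty set and their intersections.

The proof replaces $\mathcal Z$ by polynomially many order statistic sets, using an enumeration in the style of Chakrabarty & Swamy (2019). The decision maker does not know which of these sets will contain the scenario, and buying a plan for each would be too expensive. We show that the plans of only $O(\log m)$ of them serve all the others.

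### 3.3. Arbitrary symmetric sets of ranks

Convexity and linear dependence can be dropped at a further logarithmic cost. Give each outcome a rank $u(\omega)\in[0,1]$, such as its distribution function value, with $u(o_j)=0$. Let $\mathcal S\subseteq[0,1]^m$ be nonempty, downward closed and permutation-invariant. Allow the scenarios whose rank vectors lie in $\mathcal S$, and discard outcomes that occur in none of them.

Let $N(\omega)$ be the largest $N$ such that the vector with $N$ entries $u(\omega)$ and all other entries zero belongs to $\mathcal S$. Define levels by $\kappa(\omega)=m+1-N(\omega)$.

**Proposition 3.2.** *The resulting set $\mathcal U^{OS}$ contains every scenario allowed by $\mathcal S$. If information is abrupt, the optimal value over $\mathcal U^{OS}$ is at most $2(1+\lfloor\log_2m\rfloor)$ times the optimal value over $\mathcal S$. This holds both for (2) and for the mixed-binary problem of Section 4.1.*

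## 4. Further analysis of the multistage model

### 4.1. Binary decisions

Now require policies to take values in

$$\mathcal Y=\{y\in[0,1]^n:y_i\in\{0,1\}\text{ for }i\in I\}.$$

Binary decisions may occur in every stage. Each outcome imposes at most $\ell$ rows $a'y\ge b$ with $a\ge0$. There are $M$ rows in total over all outcomes, with $M\ge\ell\ge1$. Denote the fully adaptive optimum by $\mathrm{OPT}^I$.

**Theorem 4.1.** *Deterministic polynomial-time algorithms construct feasible mixed-binary policies, executable in polynomial time, with the following worst-case costs.*

*(a) For abrupt information: $O\big(\log(2M)+\log(2\ell)\log(2n)\big)\,\mathrm{OPT}^I$.*

*(b) For arbitrary scenario trees: $O\big(\alpha(n)\log(2M)\big)\,\mathrm{OPT}^I$.*

Part (a) uses the two separate bounds of Theorem 2.3. The plan must be rounded against all $M$ rows, but it costs only $O(\mathrm{OPT}^I)$. The repairs cost $O(\log(2n))\,\mathrm{OPT}^I$, but each is rounded against only $\ell$ rows. For bounded $\ell$, the two logarithms therefore add.

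Part (b) covers the set cover problem of Gupta et al. (2013) with arbitrary prices. Under uniform inflation their bound is better.

### 4.2. Lower bounds

Call a policy *separable* if it has the form $\sum_jy^j(\omega_j)$, where the $y^j$ are arbitrary vector-valued functions of any sign. This class includes affine rules and rules that are affine in separate liftings of the parameters.

**Proposition 4.2.** *For infinitely many $n$, there is a two-stage instance of (2) with a budget set on which every separable policy costs at least $(\frac12-o(1))\frac{\ln n}{\ln\ln n}\,\mathrm{OPT}$.*

Known hardness results apply to other algorithms as well. Feige et al. (2007) prove hardness of order $\log n/\log\log n$ for the value of two-stage fractional covering under a budget, assuming that 3SAT instances of size $N$ cannot be solved in time $2^{O(\sqrt N)}$. This matches Theorem 2.4.

Deterministic set cover is a case of Theorem 4.1(a) with $\ell=1$. It is NP-hard to approximate within some constant times the logarithm of the instance size (Dinur & Steurer, 2014). The order $\log(Mn)$ is therefore optimal.

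Some restriction on how rows combine sources is needed. Given a graph, consider the two-stage problem with cost $\Gamma y_0+\sum_iy_i$, rows $y_0+y_i\ge\sum_{j\sim i}z_j$ and binary $z$ with budget $\Gamma$. All decisions are made after $z$ is observed. Its value is the largest number of adjacent ordered pairs between two vertex sets of size $\Gamma$. This approximates densest $\Gamma$-subgraph within a constant. Under the exponential time hypothesis, no polynomial-time polylogarithmic approximation exists for that problem (Manurangsi, 2017).

## 5. Conclusion

For covering problems whose requirements each depend on one source, the order statistic uncertainty set permits any number of stages, unrelated marginals and uncertain coefficients at the same order of approximation as a two-stage budget model. The result leads to guarantees for binary decisions and for other symmetric uncertainty sets.

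The constants have not been optimized, and we have not tested the policies numerically. We do not know whether Theorem 4.1(a) extends to gradual information, or whether a $\log\log$ factor can be saved in Theorem 3.1.

## Appendix A. Proof of Lemma 2.1

The case $C=0$ is trivial, so by scaling assume $C=1$. For $X\ge0$ put $\operatorname{Ent}(X)=\mathbb E[X\ln X]-\mathbb EX\ln\mathbb EX$. Suppose $p=\mathbb EX>0$.

We first recall the classical inequality

$$\sum_j\operatorname{Ent}(\mathbb E[X\mid\omega_j])\le\operatorname{Ent}(X).\tag{A.1}$$

Let $\mu=\bigotimes_j\mu_j$ be the law of the sources. Let $\nu$ have density $X/p$ with respect to $\mu$. Its marginal $\nu_j$ has density $\mathbb E[X\mid\omega_j]/p$ with respect to $\mu_j$. Relative entropy is nonnegative and satisfies

$$D(\nu\|\mu)=D\Big(\nu\,\Big\|\bigotimes_j\nu_j\Big)+\sum_jD(\nu_j\|\mu_j).$$

Multiplying by $p$ gives (A.1).

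The function $f(x)=x\ln(x/p)-x+p$ is nonnegative, and $f'(x)\ge\ln\lambda$ for $x\ge\lambda p$. Hence $f(x)\ge(x-\lambda p)_+\ln\lambda$. Substitute $x=\mathbb E[X\mid\omega_j]$, take expectations and use (A.1):

$$\sum_j\mathbb E\big(\mathbb E[X\mid\omega_j]-\lambda p\big)_+\le\operatorname{Ent}(X)/\ln\lambda.$$

This also holds when $p=0$.

Apply it to each $X_i$, with $p_i=\mathbb EX_i$. Since $X_i\le1$, we have $\operatorname{Ent}(X_i)\le-p_i\ln p_i$. With $p_0=1-\sum_{i\ge1}p_i$, it follows that

$$\sum_{i=1}^n\operatorname{Ent}(X_i)\le-\sum_{i=0}^np_i\ln p_i\le\ln(n+1).\qquad\square$$

## Appendix B. Proof of Lemma 2.2

For $1\le r<m$, let $H_r$ be the set of outcomes with level greater than $m-r$. It contains no nominal outcome. By (1), $\sum_j\eta_j(H_r)\le r$, so $\sum_j\mu_j(H_r)\le r/5$.

If the scenario is inadmissible, then for some $r$ at least $r$ of the randomly drawn outcomes lie in $H_r$. By independence and a union bound over sets of $r$ sources, this event has probability at most $(r/5)^r/r!$. Since $r^r/r!\le e^{r-1}$, the total probability is at most

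$$\sum_{r\ge1}\frac{e^{r-1}}{5^r}=\frac1{5-e}<\frac12.\qquad\square$$

## Appendix C. Proofs of Theorems 2.3 and 2.4

**Extending an optimal policy.** Let $Y$ solve (2). For any $\boldsymbol\omega\in\prod_j\Omega_j$, put $\bar Y_i(\boldsymbol\omega)=Y_i(\boldsymbol\omega')$ if some admissible $\boldsymbol\omega'$ has the same cells as $\boldsymbol\omega$ at stage $\tau(i)$. Otherwise put $\bar Y_i(\boldsymbol\omega)=0$. This is well defined because $Y$ is a policy. It agrees with $Y$ on $\mathcal U^{OS}$, and $\bar Y_i$ depends only on the cells at stage $\tau(i)$.

Take the last stage at which $\boldsymbol\omega$ agrees with some admissible scenario $\boldsymbol\omega'$. They also agree at all earlier stages, and all later coordinates of $\bar Y(\boldsymbol\omega)$ vanish. Thus $\bar Y(\boldsymbol\omega)\le Y(\boldsymbol\omega')$, and

$$d'\bar Y(\boldsymbol\omega)\le\mathrm{OPT}\quad\text{for every }\boldsymbol\omega.\tag{C.1}$$

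**Responding to one distribution.** Let $\eta$ be a distribution with full support on $\mathcal U^{OS}$. Any single outcome is admissible when the other sources are nominal, so each marginal $\eta_j$ has full support. Draw the sources independently from the laws $\mu_j$ of Lemma 2.2. For $\omega\in\Omega_j$ define

$$w^\omega=2\,\mathbb E[\bar Y\mid\omega_j=\omega],\qquad s=2\lambda\,\mathbb E\bar Y,\qquad v^\omega=(w^\omega-s)_+.$$

We verify the three conditions in (4).

First, Lemma 2.2 and $\bar Y\ge0$ give

$$s+v^\omega\ge w^\omega\ge\mathbb E[Y\mid\omega_j=\omega,\ \boldsymbol\omega\in\mathcal U^{OS}].$$

The last vector lies in $P_\omega$ by convexity. Upward closure gives $s+v^\omega\in P_\omega$.

Second, $\mu_j(o_j)\ge4/5$ implies $w^{o_j}\le\frac52\mathbb E\bar Y\le s$. Hence $v^{o_j}=0$.

Third, independence gives $w_i^\omega=2\,\mathbb E\bar Y_i(\omega,\boldsymbol\omega_{-j})$, where the law of $\boldsymbol\omega_{-j}$ does not depend on $\omega$. Thus $w_i^\omega$ and $v_i^\omega$ are constant on the cells of $\Pi_{j,\tau(i)}$.

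By (C.1), $d's\le2\lambda\,\mathrm{OPT}$. Apply Lemma 2.1 to $X_i=d_i\bar Y_i$ and use $\eta_j\le5\mu_j$:

$$\mathbb E_\eta\sum_jd'v^{\omega_j}\le5\sum_j\mathbb E_{\mu_j}d'v^{\omega_j}\le\frac{10\ln(n+1)}{\ln\lambda}\,\mathrm{OPT}.\tag{C.2}$$

**Responding to all scenarios.** Let $\mathcal K$ be the polyhedron of nonnegative pairs $(s,v)$ satisfying (4) and $d's\le2\lambda\,\mathrm{OPT}$. We have just shown that it is nonempty. Put

$$G(\eta)=\min_{(s,v)\in\mathcal K}\mathbb E_\eta\sum_jd'v^{\omega_j}.$$

Linear programming duality gives $\min_{\mathcal K}R(v)=\max_\eta G(\eta)$.

Inequality (C.2) bounds $G$ at distributions with full support. For any $\eta$, let $\eta^0$ be uniform on $\mathcal U^{OS}$. Since costs are nonnegative, $G((1-\delta)\eta+\delta\eta^0)\ge(1-\delta)G(\eta)$. Letting $\delta\downarrow0$ extends the bound to all $\eta$. This proves Theorem 2.3.

**The linear program.** By the definition of admissibility,

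$$R(v)=\max_\pi\sum_j\max\{d'v^\omega:\omega\in\Omega_j,\ \kappa(\omega)\le\pi(j)\}.$$

Assignment duality identifies this with the minimum of $\sum_j\theta_j+\sum_k\phi_k$ subject to (5b). So (5) minimizes the worst-case cost $d's+R(v)$ of policy (3). That policy is feasible for (2), which gives $V\ge\mathrm{OPT}$. Theorem 2.3 gives $V\le\alpha(n)\mathrm{OPT}$. For large $n$, the choice $\lambda=\ln n/(\ln\ln n)^2$ yields the asymptotic bound. $\square$

## Appendix D. Proof of Theorem 3.1

Write $W=\mathrm{OPT}(\mathcal Z)$. If $W=0$, the zero policy is feasible, so assume $W>0$. Put $K=\lceil\log_2m\rceil$ and $\zeta_l=2^{-l}$. Define

$$\mathcal B=\{s\ge0:B_js\ge g_j+\zeta_Kh_j\ \ \forall j\}.$$

Convexity and downward closure give $\zeta_K\mathbf1\in\mathcal Z$. Hence $\mathcal B$ contains a plan $s^0$ of cost at most $W$.

For $s\in\mathcal B$ and $0\le l\le K$, define the cheapest repair cost, possibly infinite, by

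$$c_{jl}(s)=\min\{d'v:v\ge0,\ v_i=0\text{ if }\tau(i)<t_j,\ B_j(s+v)\ge g_j+\zeta_lh_j\}.$$

It is nonincreasing in $s$, and $c_{jK}(s)=0$. Since $B_js\ge g_j$, half of a repair for $\zeta_l$ is a repair for $\zeta_{l+1}$. Therefore

$$c_{j,l+1}(s)\le c_{jl}(s)/2.\tag{D.1}$$

Let $C_{l,N}(s)$ be the sum of the $N$ largest numbers among $c_{1l}(s),\dots,c_{ml}(s)$.

**Profiles and the policy.** A *profile* $p$ is a possibly empty list $(l_1,N_1),\dots,(l_q,N_q)$. Here $0\le l_1<\dots<l_q<K$, and $N_1<\dots<N_q\le m$ are powers of two. There are at most $2^K2^{K+1}\le8m^2$ profiles. Define

$$z_r^p=\max\big(\{\zeta_{l_a+1}:N_a\ge r\}\cup\{0\}\big),\qquad F_p(s)=\sum_aC_{l_a,N_a}(s).$$

Call $p$ feasible if $z^p\in\mathcal Z$.

Given $s\in\mathcal B$, our policy rounds each observed $z_j$ up to the nearest $\zeta_l$ and adds a cheapest repair. When the repair costs are finite, it is nonanticipative and satisfies (6).

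Fix $z\in\mathcal Z$. For $l<K$, round $\#\{j:z_j>\zeta_{l+1}\}$ down to a power of two or to zero, and call the result $n_l$. The sequence $n_l$ is nondecreasing. Pair each of its distinct positive values with the first index at which it occurs. The resulting profile $p$ is feasible, because $z^p$ is dominated by the decreasing rearrangement of $z$.

At most $2n_l$ parameters are rounded to $\zeta_l$. By (D.1), the total repair cost is at most $2\sum_lC_{l,n_l}(s)\le4F_p(s)$. We therefore choose $s$ to solve

$$\min_{s\in\mathcal B}\ d's+4\max_{p\text{ feasible}}F_p(s).\tag{D.2}$$

The sum of the $N$ largest of the numbers $c_j$ equals $\min_t\{Nt+\sum_j(c_j-t)_+\}$. Thus (D.2) is a linear program of polynomial size. It remains to bound its value.

**A plan for one profile.** For a feasible $p$, form an instance of (2). Source $j$ is revealed at stage $t_j$. Its nominal outcome imposes nothing. For each $a$, it has an outcome of level $m+1-N_a$ requiring $B_jy\ge g_j+\zeta_{l_a}h_j$.

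In an admissible scenario, replace each outcome $a$ by $\zeta_{l_a+1}$ and each nominal outcome by zero. The resulting vector is dominated by a permutation of $z^p$, so it lies in $\mathcal Z$. Since $g_j\ge0$, twice any feasible policy for $\mathcal Z$ gives a feasible policy for this instance. Its optimum is thus at most $2W$.

Theorem 2.3 with $\lambda=e$ gives a plan $s^p$ of cost at most $4eW$. Its repairs cost at most $R_0=20W\ln(n+1)$ in every admissible scenario. We claim that

$$s\in\mathcal B,\ s\ge s^p\quad\Longrightarrow\quad F_p(s)\le4R_0.\tag{D.3}$$

Let $S_a$ be a set of $N_a$ sources attaining $C_{l_a,N_a}(s)$. For $j\in\bigcup_aS_a$, let $a(j)$ be the first index with $j\in S_a$. By (D.1),

$$F_p(s)\le2\sum_{j\in\bigcup_aS_a}c_{j,l_{a(j)}}(s).$$

List these sources in nondecreasing order of $a(j)$. Source $j$ has position at most $N_1+\dots+N_{a(j)}<2N_{a(j)}$. Split the list into odd and even positions. Within its half, source $j$ has position at most $N_{a(j)}$. Giving the sources of one half their outcomes $a(j)$, with all others nominal, is therefore admissible. Each half contributes at most $R_0$ to the last sum, which proves (D.3).

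For a profile consisting of one pair $(l,N)$, no splitting is needed, and $C_{l,N}(s)\le R_0$.

**A few plans serve all profiles.** Let $\mathcal P$ be the set of pairs occurring in feasible profiles. By downward closure, each such pair is itself a feasible profile. Put

$$\Psi(s)=\sum_{(l,N)\in\mathcal P}C_{l,N}(s).$$

Start from $s^0$. For each $N$ occurring in $\mathcal P$, take the smallest $l$ with $(l,N)\in\mathcal P$ and add the plan for that pair. This adds at most $K+1$ plans. By (D.1), we then have $\Psi(s)\le2(K+1)R_0$.

While some feasible $p$ has $F_p(s)>6R_0$, add $s^p$ to $s$. No term of $\Psi$ increases. By (D.3), the terms forming $F_p$ decrease by more than $2R_0$ in total. There are thus at most $K+1$ such steps.

The final plan shows that (D.2) has value at most

$$\big[1+8e(K+1)+480\ln(n+1)\big]W.\qquad\square$$

## Appendix E. Proof of Proposition 3.2

Sort the outcomes of a scenario allowed by $\mathcal S$ by decreasing rank. By downward closure, the $r$th outcome has $N(\omega)\ge r$, and hence level at most $m+1-r$. This proves containment.

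Put a nonnominal outcome in group $a$ if $2^a\le N(\omega)<2^{a+1}$. By (1), a scenario in $\mathcal U^{OS}$ has fewer than $2^{a+1}$ outcomes in group $a$. Any scenario with at most $2^a$ outcomes of that group and all others nominal is allowed by $\mathcal S$. To see this, raise their ranks to the largest among them and use the definition of $N$.

For each group, run two copies of an optimal policy for $\mathcal S$. Order the nonnominal outcomes by the stage at which they leave the nominal cell. Use stage $T+1$ for those that never do, and break ties by source index. Assign the first $2^a$ outcomes of group $a$ to its first copy and the rest to its second. Each copy sees its assigned outcomes and sees all other sources as nominal.

Because information is abrupt, an outcome and its assignment are both known when it leaves the nominal cell. Until then, every copy sees that cell. Each copy is therefore run nonanticipatively on an allowed scenario.

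Take the coordinatewise maximum of their decisions. Every requirement is met by some copy, and hence by the maximum. Maxima preserve $\mathcal Y$. The cost is at most the sum of the costs of the $2(1+\lfloor\log_2m\rfloor)$ copies. $\square$

## Appendix F. Proof of Theorem 4.1

We combine Theorem 2.3 with knapsack-cover inequalities (Carr et al., 2000; Kolliopoulos & Young, 2005) and an exponential potential of the kind used by Alon et al. (2009).

### F.1. Rounding

Fix a list of at most $N$ vectors $c\ge0$ with $c_i\le1$ for $i\in I$. Put $L_N=\lceil6+4\ln(3N)\rceil$.

**Lemma F.1.** *(i) Let the coordinates of $x\in[0,1]^n$ arrive one at a time. Suppose that a known $\Lambda>0$ satisfies $d_i\le\Lambda$ whenever $i\in I$ and $x_i>0$. One can choose $y\in\mathcal Y$ online, with $y_i=x_i$ if $i\notin I$ or $x_i\in\{0,1\}$, so that*

$$d'y\le2d'x+2\Lambda,\qquad c'y\ge c'x/2-\ln(3N)\quad\text{for every listed }c.$$

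*(ii) Given $w\ge0$, one can compute $\hat w\in\mathcal Y$, supported within the support of $w$, with $d'\hat w\le4L_Nd'w$ and the following properties. It equals 1 on $E=\{i:L_Nw_i\ge1\}$. It satisfies $c'\hat w\ge1$ for every listed $c$ that vanishes on $E$ and has $c'w\ge1/2$.*

*Proof.* (i) After $k$ coordinates, consider

$$\Phi_k=\exp\Big(\sum_{i\le k}\frac{d_i(y_i-2x_i)}\Lambda\Big)+\frac1N\sum_c\exp\Big(\sum_{i\le k}c_i(x_i/2-y_i)\Big).$$

Initially $\Phi_0\le2$. Choosing $y_k=x_k$ increases no term. If $y_k$ is Bernoulli with mean $x_k$ and $0\le\beta\le1$, then

$$\mathbb Ee^{\beta y_k}\le e^{2\beta x_k},\qquad\mathbb Ee^{-\beta y_k}\le e^{-\beta x_k/2}.$$

Hence, for $k\in I$, one of the two binary choices does not increase $\Phi$. We choose a value within $1/n$ of the better one, which requires only polynomial precision. Then $\Phi_n\le3$, and both bounds follow term by term.

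(ii) If $w=0$, take $\hat w=0$. Otherwise put $\Lambda=L_Nd'w$ and $D=\{i\in I:d_i>\Lambda\}$. Then $\sum_{i\in D}w_i<1/L_N$, so $D\cap E=\emptyset$. Apply (i) with $x_i=0$ on $D$ and $x_i=\min\{1,L_Nw_i\}$ elsewhere. The cost is at most $4L_Nd'w$. For the stated vectors $c$ we have $c'x\ge L_N/2-1$, so

$$c'\hat w\ge L_N/4-1/2-\ln(3N)\ge1.\qquad\square$$

### F.2. The relaxation

For a row $a'y\ge b$ and a set $A$ of decisions, put $b_A=b-\sum_{i\in A}a_i$. If $b_A>0$, define

$$c_i^A=\begin{cases}0,&i\in A,\\ \min\{1,a_i/b_A\},&i\in I\setminus A,\\ a_i/b_A,&\text{otherwise.}\end{cases}$$

Every $y\in\mathcal Y$ satisfying the row has $(c^A)'y\ge1$. Indeed, $\sum_{i\notin A}a_iy_i\ge b_A$, and if the truncation changes a nonzero term, that term alone contributes 1. Conversely, $y\ge0$ satisfies the row if

$$y=1\text{ on }A,\quad\text{and either }b_A\le0\text{ or }(c^A)'y\ge1.\tag{F.1}$$

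Let $P_\omega$ consist of all $y\ge0$ satisfying $(c^A)'y\ge1$ for every row of $\omega$ and every $A$ with $b_A>0$. These are upward closed polyhedra. The corresponding instance of (2) has optimum at most $\mathrm{OPT}^I$, and Theorem 2.3 applies to it.

There are exponentially many inequalities. As in Carr et al. (2000), we need only those for one set $A_\omega$ per outcome, computed from the candidate $(s,v)$. Run the ellipsoid method with an upper bound on the objective. At each candidate, check these inequalities and the other constraints of (5). Return a violated constraint if there is one, and otherwise accept the candidate.

The method either accepts a candidate or proves that the full relaxation has no solution within the bound. A doubling search thus finds, in polynomial time, an accepted candidate whose objective is at most twice the optimum of the relaxation.

### F.3. Proof of part (a)

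Use the objective $L_Md's+L_\ell R(v)$ and the sets

$$A_\omega=\{i:L_Ms_i\ge1\text{ or }L_\ell v_i^\omega\ge1\}.$$

For the accepted candidate, each row of $\omega$ with $b_{A_\omega}>0$ gives a vector $c=c^{A_\omega}$ with $c'(s+v^\omega)\ge1$. Apply Lemma F.1(ii) to $s$ with all these vectors and $N=M$. Apply it to each $v^\omega$ with the vectors of $\omega$ and $N=\ell$. Define the coordinatewise maximum

$$y(\boldsymbol\omega)=\max\{\hat s,\hat v^{\omega_1},\dots,\hat v^{\omega_m}\}\in\mathcal Y.$$

On the nominal cell of $\Pi_{j,\tau(i)}$ we have $v_i^\omega=0$, and hence $\hat v_i^\omega=0$. All other cells are singletons. Thus $y$ is a policy.

For a realized outcome $\omega$, we have $y=1$ on $A_\omega$. Each of its vectors $c$ has $c's\ge1/2$ or $c'v^\omega\ge1/2$, so $c'y\ge1$. Feasibility follows from (F.1).

The worst-case cost is at most $4L_Md's+4L_\ell R(v)$. By Theorem 2.3 with $\lambda=e$, this is at most

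$$8\big(2eL_M+10L_\ell\ln(n+1)\big)\mathrm{OPT}^I.$$

### F.4. Proof of part (b)

Let $\Lambda$ be the largest cost of a binary decision that some fixed optimal policy ever sets to 1. Put $\Lambda=0$ if there is none. Then $\Lambda\le\mathrm{OPT}^I$, and deleting all more expensive binary decisions preserves the optimum.

Use the objective $d's+R(v)$ and the sets $A_\omega=\{i:L_M(s_i+v_i^\omega)\ge1\}$. For the accepted candidate, define the fractional policy

$$x(\boldsymbol\omega)=\min\Big\{\mathbf1,\ L_M\Big(s+\sum_jv^{\omega_j}\Big)\Big\}.$$

Round its coordinates in order of their stages by Lemma F.1(i), using the at most $M$ vectors $c^{A_\omega}$. These vectors are fixed in advance, so the result $y$ is a policy. If $\Lambda=0$, no binary decisions remain and we take $y=x$.

For a realized outcome $\omega$, we have $y=x=1$ on $A_\omega$. Outside $A_\omega$ we have $x\ge L_M(s+v^\omega)$. Each of its vectors therefore has $c'x\ge L_M$, which gives $c'y\ge1$. By (F.1), the policy is feasible. Its worst-case cost is at most

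$$2L_M\big(d's+R(v)\big)+2\Lambda\le\big(4L_M\alpha(n)+2\big)\mathrm{OPT}^I.$$

The algorithm tries the at most $n+1$ possible values of $\Lambda$. Among those producing an accepted candidate, it keeps the one with the smallest left-hand side. $\square$

## Appendix G. Proof of Proposition 4.2

Take $m=\Gamma^2$ sources, of which at most $\Gamma\ge2$ are active. For every set $S$ of $\Gamma$ sources, there is a decision $y_S$ of unit cost, made after all sources are observed. An active source $j$ requires $\sum_{S\ni j}y_S\ge1$. Then $\mathrm{OPT}=1$ and $n=\binom{\Gamma^2}{\Gamma}$.

Write a feasible separable policy as $s+\sum_{j\text{ active}}v^j$, where the $v^j$ may have any sign. The scenario with no active source shows that $s\ge0$, and it costs $c=\sum_Ss_S$.

Feasibility when only $j$ is active gives $\sum_S(v_S^j)_+\ge1-\sum_{S\ni j}s_S$. Summing over $j$,

$$\sum_j\sum_S(v_S^j)_+\ge m-\Gamma c.$$

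For fixed $S$, nonnegativity of the policy implies that the $\Gamma$ largest negative parts $(v_S^j)_-$ sum to at most $s_S$. Hence $\sum_j(v_S^j)_-\le(m/\Gamma)s_S=\Gamma s_S$. It follows that $\sum_j\sum_Sv_S^j\ge\Gamma^2-2\Gamma c$.

A uniformly random set of $\Gamma$ active sources therefore has expected cost at least

$$c+\frac{\Gamma^2-2\Gamma c}{\Gamma}=\Gamma-c.$$

The worst-case cost is at least $\max\{c,\Gamma-c\}\ge\Gamma/2$. Finally, $\Gamma^\Gamma\le n\le(e\Gamma)^\Gamma$ gives $\Gamma=(1+o(1))\ln n/\ln\ln n$. $\square$
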